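# SEMANTIC ENTROPY BELOW THE RECOVERY THRESHOLD: A MINIMAX RATE UNIFORM IN THE NUMBER OF MEANINGS, AND THE EXACT CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semantic entropy is the Shannon entropy of the law of the meanings behind a language model's answers. It has to be estimated from a judge's verdicts on pairs of $n$ sampled answers. Suppose the judge accepts a pair with known probability $q+\Delta$ if the meanings agree and $q$ if they differ, and that it is weak: $\delta=n\Delta^2\le c_1$. Earlier work gives the order of the minimax squared risk for a fixed number $K$ of meanings. We determine it for all $n,K\ge3$ at once:

$$R^*_{n,K}\asymp\log^2\Big(1+\max_{2\le\ell<K}\frac{K-\ell}{\ell^2}\min\Big\{\frac1\ell,\ (n\delta^\ell)^{-1/(2\ell)}\Big\}\Big),$$

with constants that do not depend on $K$. The number of meanings that can be tolerated is the cube of the number of usable moments. At fixed $\delta$, consistent estimation is possible exactly when $K=o((\log n/\log\log n)^3)$. We also identify the exact constant. For fixed $K$, as $\delta\to0$ and $n\delta^{K-1}\to\infty$, the risk is $(\mathcal C_K+o(1))\sigma^{2/(K-1)}$, where $\sigma$ is explicit and $\mathcal C_K$ is the value of an estimation problem with one Gaussian observation. It satisfies $K^4\mathcal C_K\to49\zeta(3)^2/4$. Both lower bounds follow from one Kullback–Leibler inequality between two planted models.

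## 1 INTRODUCTION

A language model is uncertain about a question when its answers scatter over many meanings, and semantic entropy measures that scatter (Kuhn et al., 2023; Farquhar et al., 2024). The only access to the meanings is a judge that compares two answers at a time and makes errors.

Anonymous (2026) showed that the entropy can be estimated even when the judge is too weak to sort the answers. With at most three meanings and $n\Delta^2\le c_1$, the minimax squared risk has order $\min\{1,(n^3\Delta^4)^{-1/2}\}$. That paper leaves general $K$ open and does not evaluate the constant. Yu & Liu (2026a) found the order for every fixed $K$ when $n\Delta^2$ is polynomially small. Their constants depend on $K$, so their theorem does not say how the risk grows with the number of meanings.

This paper settles the dependence on $K$ throughout the weakly separated region, and finds the leading constant for fixed $K$ when $n\Delta^2\to0$.

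**Contributions.**

- We give the minimax rate for every $n$, every $K\ge3$ and every $n\Delta^2\le c_1$, with constants free of $K$ (Theorem 4). Both earlier global rates are special cases.
- We prove a cubic law. If the graph reveals $L$ power sums and $L\to\infty$, the entropy is estimable exactly when $K=o(L^3)$ (Corollary 5).
- We find the asymptotically exact minimax risk over the whole simplex for each fixed $K$ (Theorem 8). This is new already for $K=3$.
- We bound the divergence between any two verdict graphs by a weighted sum of squared differences of power sums (Proposition 6). The bound does not involve $K$, and its leading coefficient is sharp.

## 2 RELATED WORK

**The closest prior results.** The model, the region $n\Delta^2\le c_1$ and the observation that the risk is decided near a point mass are due to Anonymous (2026). Yu & Liu (2026a) prove the rate $\min\{1,(n^K\Delta^{2K-2})^{-1/(K-1)}\}$ for fixed $K$ on windows $n\Delta^2\le n^{-\kappa}$, and refine it by the number of rare meanings. They also obtain a sharp *local* constant at interior points with distinct coordinates. The risk there is of smaller order than the global risk studied here. We borrow their average over all trees and their families of polynomials that differ only in the constant term. Both papers bound Fisher information by rewriting the score, whereas we use a recursion on posterior probabilities. Other judge models, with a fixed number of meanings, are treated by Yu & Liu (2026b) and Liu et al. (2026a;b).

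**Moment methods.** Fitting a valid distribution to noisy moments follows Wu & Yang (2020). With observed labels, moment matching and polynomial approximation give the large-alphabet rates for entropy (Jiao et al., 2015; Wu & Yang, 2016). Our matched pairs need integer multiplicities, which we obtain from the classical Markov moment problem (Krein & Nudelman, 1977). The integral formula for entropy differences appears in Jozsa & Mitchison (2015) and in both papers above. The three-lines theorem was used to bound a statistical modulus by Polyanskiy et al. (2017). The use of moduli and hardest subproblems goes back to Donoho & Liu (1991).

**Comparing graph distributions.** Revealing one vertex at a time and analysing the posterior is an established way to compare a latent-variable graph with an Erdős–Rényi graph (Liu et al., 2022). Here both laws are planted. Rush et al. (2022) and Skeja et al. (2026) give low-degree lower bounds for problems of that kind. Our bounds apply to all estimators.

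## 3 SETUP AND THE ESTIMATOR

**Model.** The meanings $Z_1,\dots,Z_n$ are i.i.d. from $\theta$ in the simplex $\Delta_K$, where coordinates may vanish. Given $Z$, the verdicts are independent, with

$$A_{ij}\sim\mathrm{Bern}\big(q+\Delta\mathbf 1\{Z_i=Z_j\}\big),\qquad i<j,$$

and $A_{ji}=A_{ij}$. Put $p=q+\Delta$ and $\delta=n\Delta^2$, and let $\mathbb P_\theta$ be the law of $A$. For any nonnegative vector $x$, write $H(x)=\sum_ix_i\log(1/x_i)$ and $P_k(x)=\sum_ix_i^k$, and let $e_k(x)$ be its elementary symmetric polynomials. For a pair $\theta,\theta'$ put $d_k=P_k(\theta)-P_k(\theta')$. The minimax risk is

$$R^*_{n,K}=\inf_{\widehat H}\sup_{\theta\in\Delta_K}\mathbb E_\theta\big(\widehat H-H(\theta)\big)^2 .$$

**Assumption 1.** The values $n\ge3$, $K\ge3$, $q$ and $\Delta>0$ are known. For a fixed $q_0\in(0,1/2]$ we have $q\in[q_0,1-q_0]$ and $\delta\le c_1:=\min\{q_0^2/4,\ v_0/20\}$, where $v_0=\frac{q_0}2(1-\frac{q_0}2)$.

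This is the region of Anonymous (2026), with the same $c_1$. It is assumed throughout.

**Scales.** Define

$$\eta_j=(n\delta^j)^{-1/2},\qquad \varepsilon_j=\eta_j^{1/j},\qquad L=\min\{\ell\ge2:\ \varepsilon_\ell\ge1/\ell\},$$

$$\omega=\max_{2\le\ell\le K-1}\ \frac{K-\ell}{\ell^2}\,\min\{1/\ell,\ \varepsilon_\ell\}. \tag{1}$$

Both $\eta_j$ and $\varepsilon_j$ increase with $j$. Since $\varepsilon_\ell\ge e^{-1/2}$ for $\ell\ge\log n$, we have $L\le\lceil\log n\rceil$.

**Paths estimate power sums.** Let $X_{ij}=(A_{ij}-q)/\Delta$. Let $\widehat P_{j+1}$ be the average of $X_{i_0i_1}X_{i_1i_2}\cdots X_{i_{j-1}i_j}$ over all tuples of distinct answers.

**Lemma 1** (proved in Appendix B). *If $j\ge1$ and $4(j+1)\le n$, then $\mathbb E\widehat P_{j+1}=P_{j+1}(\theta)$ and $\mathrm{Var}\,\widehat P_{j+1}\le128^j\eta_j^2$.*

**Algorithm 1** (weighted moment fit; for $n<12$, return $0$).

1. Compute $\widehat P_2,\dots,\widehat P_L$.
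2. Choose $\widetilde\theta\in\Delta_K$ to minimize $\max_{1\le j<L}|P_{j+1}(\widetilde\theta)-\widehat P_{j+1}|/(16^j\eta_j)$.
3. Return $H(\widetilde\theta)$.

**A non-asymptotic upper bound.** When $K>L$, these moments do not determine $\theta$. They still constrain its entropy.

**Lemma 2** (proved in Appendix B). *Let $B\ge1$, and let $\theta,\theta'\in\Delta_K$ satisfy $|d_{j+1}|\le B^j\eta_j$ for $1\le j<L$. Then $|H(\theta)-H(\theta')|\le CB\log(1+\omega)$, with $C$ absolute.*

**Theorem 3** (proved in Appendix B). *At every $\theta\in\Delta_K$, Algorithm 1 has risk at most $C\log^2(1+\omega)$, with $C$ absolute.*

## 4 THE MINIMAX RATE

### 4.1 THE RATE

**Theorem 4** (proved in Appendix C). *Under Assumption 1,*

$$c\,\log^2(1+\omega)\ \le\ R^*_{n,K}\ \le\ C\,\log^2(1+\omega),$$

*where $C$ is absolute and $c>0$ depends only on $q_0$.*

For fixed $K$, $\omega$ has the order of $\min\{1,\varepsilon_{K-1}\}$. The risk then has order $\min\{1,(n^K\Delta^{2K-2})^{-1/(K-1)}\}$, with no window condition. For large $K$ the formula takes a different form.

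**Corollary 5** (proved in Appendix C). *We have $L\asymp1+\log n/\log(\delta^{-1}+\log n)$, and*

$$R^*_{n,K}\asymp\log^2(1+K/L^3)\qquad\text{for }K\ge2L .$$

*Along any sequence with $n\to\infty$ and $\delta=n^{-o(1)}$, the minimax risk tends to zero if and only if $K=o(L^3)$. For fixed $\delta$, this condition is $K=o((\log n/\log\log n)^3)$.*

### 4.2 WHERE THE RATE COMES FROM

**Why a cube.** Polynomials of degree $L$ approximate $x\log x$ on $[0,1]$ to order $L^{-2}$, which suggests a limit of $L^2$ meanings. But a probability vector has $e_k\le1/k!$. Its first $L$ moments therefore nearly determine $\sum_c\log(u+\theta_c)$ for all $u\gtrsim1/L$. Analytic continuation extends this down to $u\asymp L^{-3}$.

**Power sums control the divergence.** Put

$$\tau=\frac{n\Delta^2}{\min\{p(1-p),q(1-q)\}},\qquad\Gamma=e^{\tau+\sqrt{\tau/5}},\qquad\tilde\tau=(1+\sqrt{5\tau})^2\,\Gamma\,\tau .$$

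Assumption 1 gives $\tau\le\delta/v_0\le1/20$, and hence $\tilde\tau\le2.62\,\tau$.

**Proposition 6** (proved in Appendix C). *For every $K$ and all $\theta,\theta'\in\Delta_K$,*

$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta'})\ \le\ \frac{\Gamma}{1-4\sqrt\tau}\cdot\frac n2\sum_{k\ge2}\frac{k^{k-2}}{k!}\,\tilde\tau^{\,k-1}d_k^2 .$$

The factor $k^{k-2}$ counts the trees on $k$ answers. As $\tau\to0$, the prefactor and $\tilde\tau/\tau$ both tend to one.

**Pairs with matched moments.** The lower bound applies Proposition 6 to the following pairs.

**Proposition 7** (proved in Appendix C). *Let $2\le\ell\le K-1$ and $0<\varepsilon\le1/(4\ell)$. There are $\theta,\theta'\in\Delta_K$ with $d_k=0$ for $k\le\ell$, with $|d_k|\le k\varepsilon^\ell$ for $k>\ell$, and with*

$$|H(\theta)-H(\theta')|\ge c\log\big(1+(K-\ell)\varepsilon/\ell^2\big),$$

*where $c>0$ is absolute.*

## 5 THE EXACT CONSTANT

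Fix $K$ and put $\ell=K-1$. For $a\in\mathbb R^{\ell-1}$, define the *fibre*

$$\mathcal F_a=\{x\in[0,\infty)^\ell:\ e_j(x)=a_j\text{ for }1\le j<\ell\}.$$

The vector $x$ stands for the rescaled probabilities of the rare meanings. With $\xi\sim N(0,1)$, let

$$r(a)=\inf_{\psi:\mathbb R\to\mathbb R}\ \sup_{x\in\mathcal F_a}\mathbb E\big(\psi(e_\ell(x)+\xi)-H(x)\big)^2,\qquad\mathcal C_K=\sup_{a:\ \mathcal F_a\ne\emptyset}r(a).$$

**Theorem 8** (proved in Appendix D). *Fix $K\ge3$. Along any sequence with $n\Delta^2\to0$ and $n^K\Delta^{2K-2}\to\infty$,*

$$R^*_{n,K}=(\mathcal C_K+o(1))\,\sigma^{2/(K-1)},\qquad\sigma^2=\frac{K!}{K^K}\,\frac{(q(1-q))^{K-1}}{n^K\Delta^{2K-2}} .$$

For three meanings this covers every $\Delta=n^{-\gamma}$ with $1/2<\gamma<3/4$, and reads

$$R^*_{n,3}\sim\frac{\sqrt2}{3}\,\mathcal C_3\,\frac{q(1-q)}{\sqrt{n^3\Delta^4}},\qquad\mathcal C_3=\sup_{a>0}\,a^2\inf_\psi\sup_{0\le t\le1/2}\mathbb E\big(\psi(a^2t(1-t)+\xi)-H(t,1-t)\big)^2 .$$

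The limiting problem has an explicit modulus of continuity.

**Proposition 9** (proved in Appendix D). *Over pairs in a common fibre with $e_\ell(x)-e_\ell(x')=h>0$, the maximum of $|H(x)-H(x')|$ is $\Omega_\ell h^{1/\ell}$, where*

$$\Omega_\ell=8\cdot4^{-1/\ell}\sum_{k\ge1,\ k\text{ odd}}\frac1{k(k^2\ell^2-1)} .$$

*Moreover $0<\mathcal C_K<\infty$, and $K^4\mathcal C_K\to49\zeta(3)^2/4$ as $K\to\infty$.*

## 6 CONCLUSION

Under a weak judge, the distance between two verdict graphs is controlled by the power sums of the two distributions, with weights given by tree counts. The statistical problem thereby becomes a question about real-rooted polynomials. Its solution gives the rate for every number of meanings and the leading constant for each fixed number.

**Limitations.** The channel is known and the verdicts are conditionally independent. We do not treat $n\Delta^2>c_1$. Theorem 8 needs fixed $K$ and $n\Delta^2\to0$, and we have no closed form for $\mathcal C_K$ at finite $K$. We make no claim about the running time of Algorithm 1.

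## A NOTATION AND PRELIMINARIES

In Appendices A–C, the constants $c,C$ are absolute unless stated otherwise. We use Le Cam's two-point bound in the following form: if the targets differ by $G$, the larger of the two risks is at least $G^2(1-\mathrm{TV})/4$.

**Lemma A.1.** *Let $x,x'$ be nonnegative vectors of equal length and equal sum. Put*

$$g(y)=\#\{i:x_i>y\}-\#\{i:x_i'>y\},\qquad f(u)=\int_0^\infty\frac{g(y)}{u+y}\,dy=\sum_i\log\frac{u+x_i}{u+x_i'} .$$

*Then $\int_0^\infty g(y)y^{k-1}dy=(P_k(x)-P_k(x'))/k$ for $k\ge1$, and*

$$H(x)-H(x')=\int_0^\infty g(y)\log(1/y)\,dy=\int_0^\infty f(u)\,du .$$

*Proof.* All but the last equality follow by integrating over each $[0,x_i]$ and $[0,x_i']$. Since $\int g=0$,

$$\int_0^Uf=\int g(y)\log(1/y)\,dy+\int g(y)\log(1+y/U)\,dy .$$

The second term vanishes as $U\to\infty$. ∎

**Lemma A.2.** *Let $m\ge2$, and let $x,x'\in[0,\infty)^m$ share $e_1,\dots,e_{m-1}$, with $h=e_m(x)-e_m(x')>0$.*

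1. *Every value of $e_m$ strictly between these two is attained, with the same $e_1,\dots,e_{m-1}$, by a vector with distinct positive coordinates.*
2. *If $e_1=1$, then $|P_k(x)-P_k(x')|$ is zero for $k<m$, equals $mh$ for $k=m$, and is at most $kh$ for $k>m$.*

*Proof.* Let $\varphi(u)=\prod_i(u+x_i')$. Both $\varphi$ and $\varphi+h$ are real-rooted. For a real-rooted polynomial, a critical point that is not a root is simple and is a local maximum of the absolute value. No point is a root of both $\varphi$ and $\varphi+h$. So all $m-1$ critical points are real and simple, the local maxima of $\varphi$ are at least $0$, and its local minima are at most $-h$.

For $0<t<h$, the polynomial $\varphi+t$ therefore has $m$ simple real roots. They are negative, because $\varphi+t>0$ on $[0,\infty)$. This proves part 1.

Along this family, differentiate $\sum_kP_kz^k/k=-\log\prod_i(1-x_iz)$ with respect to $e_m$:

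$$\sum_k\frac{z^k}k\,\frac{dP_k}{de_m}=\frac{(-1)^{m-1}z^m}{\prod_i(1-x_iz)} .$$

If $e_1=1$, the coefficients of $1/\prod_i(1-x_iz)$ lie in $[0,1]$, and the constant one is $1$. Integrating gives part 2. ∎

## B PROOFS FOR THE UPPER BOUND

### B.1 Proof of Lemma 1

Given $Z$, the mean of a path product is the indicator that all its vertices share a meaning. This gives unbiasedness.

The variance is the average covariance of the products along two independent uniformly chosen paths. Vertex-disjoint paths contribute zero. Otherwise, suppose their intersection has $k\le j$ edges and $r\ge1$ components, counting isolated vertices. It then has $k+r$ vertices. The covariance is at most the mean of the product, which is at most $\Delta^{-2k}$.

Fix the first path. There are at most $2^{2j+1}$ choices for the positions of the shared vertices and edges in the second path. Each choice has at most $(2(j+1))^r$ placements in the first path, and each placement occurs with probability at most $(2/n)^{k+r}$. Hence

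$$\mathrm{Var}\,\widehat P_{j+1}\le2^{2j+1}\max_{k\le j,\ r\ge1}\Big(\frac{4(j+1)}n\Big)^r\Big(\frac2\delta\Big)^k\le8^{j+1}(j+1)\eta_j^2\le128^j\eta_j^2 .\qquad∎$$

### B.2 Proof of Lemma 2

Sort both vectors in decreasing order and take $g,f$ from Lemma A.1. We may assume $g\not\equiv0$. Let $s$ be the number of sign changes of $g$. Since $\int g=0$, we have $s\ge1$.

*Step 1 (sign changes limit the height).* The function $g$ is a sum of $K$ signed indicators, the $c$-th supported between $\theta_c$ and $\theta_c'$. In particular $\|g\|_1\le2$. Because the vectors are sorted, intervals of opposite sign are disjoint. Each of the $s+1$ runs of constant sign contains at least one interval. Hence $s\le K-1$ and $|g|\le K-s$.

Choose sign-change points $1\ge z_1>\dots>z_s\ge0$. If $s=K-1$, each run is a single interval, and we may take $z_1=\min\{\theta_1,\theta_1'\}\ge1/K$. Put

$$\ell=\min\{s+1,\,K-1,\,L\}\ge2,\qquad m=2(K-\ell),\qquad u_0=16B\min\{1/\ell,\varepsilon_\ell\}.$$

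Then $|g|\le m$. The next two steps prove

$$|f(u)|\le2^{-\ell}(u_0/u)^2\qquad(u\ge u_0). \tag{2}$$

*Step 2 (the case $\ell<L$).* Here $\varepsilon_\ell<1/\ell\le1/2$, and either $s=\ell-1$ or $s=\ell=K-1$. With $\pi_j(y)=\prod_{i\le j}(z_i-y)$, Newton interpolation gives

$$\frac1{u+y}=\sum_{j=0}^{s-1}\frac{\pi_j(y)}{\prod_{i\le j+1}(u+z_i)}+\frac{\pi_s(y)}{(u+y)\prod_{i\le s}(u+z_i)} .$$

The absolute values of the coefficients of $\pi_j$ sum to at most $2^j$. So $|\int g\pi_j|\le(2B)^j\eta_\ell$ for $1\le j\le s$, while $\int g\pi_0=0$. Since $g\pi_s$ has constant sign,

$$|f(u)|\le\eta_\ell\sum_{j=1}^s\frac{(2B)^j}{u^j(u+z_1)}\le2\eta_\ell\sum_{j=2}^{\ell}(4B/u)^j .$$

For the second inequality, use $u+z_1\ge u$ when $j<\ell$, and $1/z_1\le K\le2^\ell$ when $j=\ell$. For $u\ge u_0$ and $2\le j\le\ell$,

$$\eta_\ell(4B/u)^j\le(u_0/u)^2\,4^{-j}\varepsilon_\ell^{\ell-j}\le(u_0/u)^2\,2^{-\ell-j}.$$

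Summing over $j$ gives (2).

*Step 3 (the case $\ell=L$).* We claim that

$$|e_k(\theta)-e_k(\theta')|\le2^{1-L}(8B/L)^k\qquad(k\ge2).$$

For $k\ge L$, this follows from $0\le e_k\le1/k!\le(e/L)^k$. For $2\le k<L$, Newton's identities and induction bound the difference by $k\max_{i\le k}|d_i|\le(2B)^k\eta_{L-1}$. In that case $L\ge3$, so $\varepsilon_{L-1}<1/(L-1)\le\min\{1/2,2/L\}$. Thus $\eta_{L-1}\le(2/L)^k2^{k+1-L}$, and the claim follows.

Now $f(u)$ is the difference of the logarithms of the two sums $\sum_ke_ku^{-k}$, each at least $1$. Hence $|f(u)|\le2^{1-L}\sum_{k\ge2}(u_0/(2u))^k$, which gives (2).

*Step 4 (analytic continuation).* On $\mathbb C\setminus(-\infty,0]$ the function $f$ is analytic, and $|\mathrm{Im}f(u)|\le m|\arg u|<\pi m$. So $\Phi=\tanh(f/(4m))$ is analytic and bounded by $1$ there. By (2), $|\Phi|\le2^{-\ell}$ on $[u_0,\infty)$.

The map $\phi\mapsto u_0\sin^2\phi$ sends the strip $0<\mathrm{Re}\,\phi\le\pi/2$ into this domain, and its right edge into $[u_0,\infty)$. The three-lines theorem gives $|\Phi(u_0\sin^2\phi)|\le2^{-2\ell\phi/\pi}$ for $0<\phi\le\pi/2$. With $b=u_0/\ell^2$, it follows that

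$$|f(u)|\le4m\,\mathrm{artanh}\big(e^{-0.4\sqrt{u/b}}\big)\qquad(0<u\le u_0).$$

Together with (2) and the boundedness of $\ell^42^{-\ell}$, this yields

$$\int_0^b|f|\le Cmb,\qquad|f(u)|\le Cm(b/u)^2\quad(u\ge b). \tag{3}$$

*Step 5 (assembly).* If $mb\le1$, then (3) gives $\int|f|\le Cmb$. Suppose $mb>1$. From $|g|\le m$ and $\|g\|_1\le2$,

$$|f(u)|\le m\log\big(1+2/(mu)\big)\le2/u .$$

Use the first bound on $(0,1/m)$, the second on $(1/m,mb^2)$, and (3) beyond. This gives $\int|f|\le C+4\log(mb)$.

In both cases $\int|f|\le C\log(1+mb)$. Finally $mb\le32B\omega$, and $\log(1+32B\omega)\le32B\log(1+\omega)$. ∎

### B.3 Proof of Theorem 3

If $n<12$, then $\varepsilon_2\ge1/2$ and $\omega\ge(K-2)/8$, so the trivial bound $\log^2K$ suffices. If $n\ge12$, then $4L\le n$. Put

$$\Xi=\max_{1\le j<L}\frac{|\widehat P_{j+1}-P_{j+1}(\theta)|}{16^j\eta_j}.$$

Lemma 1 gives $\mathbb E\Xi^2\le\sum_{j\ge1}2^{-j}=1$. By the choice of $\widetilde\theta$,

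$$|P_{j+1}(\widetilde\theta)-P_{j+1}(\theta)|\le2\Xi\,16^j\eta_j\qquad(1\le j<L). \tag{4}$$

Apply Lemma 2 with $B=32\max\{1,\Xi\}$, square, and take expectations. ∎

## C PROOF OF THE MATCHING LOWER BOUND

### C.1 Proof of Proposition 6

Put $\chi=\tau/n$, $\kappa=\sqrt{5\tau}$ and $\alpha=(1+\kappa)\Gamma$. Then $\Gamma=e^{(1+1/\kappa)\tau}$ and $\tilde\tau=\alpha(1+\kappa)\tau$. Let $A^N$ be the verdicts among the first $N$ answers. A prime marks a quantity computed under $\theta'$ from the same verdicts.

*Step 1 (a closed recursion).* For $T\subseteq[N]$ and $k\ge1$, define

$$u_N(T,k)=\sum_c\theta_c^k\;\mathbb P_\theta(Z_i=c\text{ for all }i\in T\mid A^N)\in[0,1].$$

Thus $u_N(\emptyset,k)=P_k(\theta)$. Now add answer $N+1$. Let $\mathbb Q$ make its $N$ verdicts independent $\mathrm{Bern}(q)$, and put

$$w_j=\frac{\Delta(A_{j,N+1}-q)}{q(1-q)},\qquad w_U=\prod_{j\in U}w_j,\qquad\Lambda_S=\prod_{j\in S}(1+w_j).$$

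If $S$ is the set of earlier answers sharing the new meaning, the new verdicts have density $\Lambda_S$ with respect to $\mathbb Q$. For $R\subseteq[N]$ and $k\ge0$, set

$$G(R,k)=\sum_c\theta_c^{k+1}\sum_{S\supseteq R}\mathbb P_\theta\big(\{j\le N:Z_j=c\}=S\mid A^N\big)\Lambda_S=\Lambda_R\sum_{U\subseteq[N]\setminus R}w_U\,u_N(R\cup U,k+1).$$

The second form follows by expanding $\Lambda_{S\setminus R}$. The conditional density of the new verdicts given $A^N$ is $D=G(\emptyset,0)$, which is a convex combination of the $\Lambda_S$. Bayes' rule gives

$$u_{N+1}(R\cup\{N+1\},k)=G(R,k)/D .$$

*Step 2 (a weighted second moment).* For real numbers $\beta_U$, we claim

$$\mathbb E_{\mathbb Q}\Big[\frac1D\Big(\Lambda_R\sum_{U\subseteq[N]\setminus R}\beta_Uw_U\Big)^2\Big]\le\Gamma\sum_U\big((1+\kappa)\chi\big)^{|U|}\beta_U^2, \tag{5}$$

and likewise with $D'$. By convexity of $1/x$, it suffices to prove this with $D$ replaced by a single $\Lambda_S$. The left side is then a tensor product of quadratic forms, one for each $j$.

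An index $j\in R$ contributes a scalar at most $1+\chi$. An index $j\notin R$ contributes one of

$$\mathbb E_{\mathbb Q}(\beta_0+\beta_1w_j)^2=\beta_0^2+\frac{\Delta^2\beta_1^2}{q(1-q)},\qquad\mathbb E_{\mathbb Q}\frac{(\beta_0+\beta_1w_j)^2}{1+w_j}=\beta_0^2+\frac{\Delta^2(\beta_1-\beta_0)^2}{p(1-p)} .$$

Both are at most $(1+(1+1/\kappa)\chi)(\beta_0^2+(1+\kappa)\chi\beta_1^2)$. Tensor products preserve inequalities between positive semidefinite forms, and $(1+(1+1/\kappa)\chi)^N\le\Gamma$. This proves (5).

*Step 3 (a linear inequality).* By exchangeability,

$$F_N(s,k)=\mathbb E_\theta\big(u_N(T,k)-u_N'(T,k)\big)^2$$

depends on $T$ only through $s=|T|$. Set $F_N(s,k)=0$ for $s>N$. Note that $F_N(0,k)=d_k^2$ and $d_1=0$. Fix $1\le M\le n-1$, and define

$$t=(1+\kappa)\chi M<1,\qquad\mathcal TF(s,k)=\sum_{j\ge0}\frac{t^j}{j!}F(s-1+j,\,k+1),\qquad J=\max_{N\le M}\mathcal TF_N(1,0).$$

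The quantity $J$ is finite because $F_N\le1$. We have

$$\frac GD-\frac{G'}{D'}=\frac{(G-G')-(G'/D')(D-D')}{D},\qquad0\le G'/D'\le1 .$$

Square, use $(x+y)^2\le(1+\kappa)x^2+(1+1/\kappa)y^2$, and integrate against $D\,d\mathbb Q$. Apply (5) to both terms, noting that there are at most $M^j/j!$ sets $U$ of size $j$. For $N\le M$ and $s,k\ge1$, this gives

$$F_{N+1}(s,k)\le\alpha\,\mathcal TF_N(s,k)+(\alpha/\kappa)J . \tag{6}$$

*Step 4 (solving it).* Give the step $s\to s-1+j$ the weight $t^j/j!$. Let $\pi_m(s)$ be the total weight of walks from $s$ that first reach $0$ at time $m$. The hitting-time theorem (Dwass, 1969) states that, for $m\ge s\ge1$, these walks carry a fraction $s/m$ of the weight of all $m$-step walks from $s$ to $0$. Thus

$$\pi_m(s)=\frac sm\,\frac{(mt)^{m-s}}{(m-s)!}.$$

Define $W(s,k)=\sum_m\alpha^m\pi_m(s)d_{k+m}^2$ for $s\ge1$, and $W(0,k)=d_k^2$. The series converges because $e\alpha t\le e\tilde\tau<0.36$. Splitting off the first step shows that $W=\alpha\mathcal TW$ for $s\ge1$.

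We claim that for all $N\le M$,

$$F_N(s,k)\le W(s,k)+\Theta\,t^{-s},\qquad\Theta=\frac{\alpha t}{\kappa(1-e\alpha t)}\,J .$$

This holds when $s=0$ or $N=0$. The operator $\alpha\mathcal T$ multiplies $t^{-s}$ by $e\alpha t$. Also $(\alpha/\kappa)J\le(1-e\alpha t)\Theta t^{-s}$ for $s\ge1$. So (6) proves the claim by induction on $N$.

Insert the claim into the definition of $J$, where the term $j=0$ vanishes. We get $J\le W(1,0)/\alpha+(e-1)\Theta$. From $\alpha t\le2.62\tau$ and $e\alpha t<0.36$ we have $(e-1)\Theta\le4\sqrt\tau J$. Since $\alpha t=\tilde\tau M/n$,

$$J\le\frac1{1-4\sqrt\tau}\sum_{k\ge2}\frac{k^{k-1}}{k!}\Big(\frac{\tilde\tau M}n\Big)^{k-1}d_k^2 .$$

*Step 5 (chain rule).* For $x,y>0$, convexity of the reciprocal gives

$$x\log\frac xy-x+y=(x-y)^2\int_0^1\frac{(1-v)\,dv}{(1-v)y+vx}\le(x-y)^2\Big(\frac1{3y}+\frac1{6x}\Big).$$

Apply this to $D,D'$ and use (5). The verdicts of answer $M+1$ add at most $\Gamma J/2$ to the divergence. Sum over $M$, using $\sum_{M<n}(M/n)^{k-1}\le n/k$. ∎

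### C.2 Proof of Proposition 7

Put $b=\varepsilon/\ell^2$. Vectors are padded with zeros as needed.

*Step 1 (the case $K-\ell\le3$).* Let $T(y)=T_\ell(1-2y/\varepsilon)$, where $T_\ell$ is the Chebyshev polynomial, and let $a=1-\ell\varepsilon/2$. Consider the two polynomials

$$(a-y)T(y)+\tfrac12\qquad\text{and}\qquad(a-y)T(y).$$

Since $a-\varepsilon\ge3/4$, both alternate in sign at the $\ell+1$ extremal points of $T$ on $[0,\varepsilon]$. Each therefore has $\ell$ roots in $(0,\varepsilon)$. The roots of each sum to $1$, so the remaining root is positive.

Let $\theta,\theta'$ be the two vectors of roots. Among their elementary symmetric polynomials only $e_{\ell+1}$ differs, and it differs by $(\varepsilon/4)^\ell$. Lemma A.2 gives the claims on $d_k$.

For $0\le u\le b$ we have $a+u\le1$ and $T(-u)\le\cosh2<4$. By Lemma A.1,

$$H(\theta)-H(\theta')=\int_0^\infty\log\Big(1+\frac1{2(a+u)T(-u)}\Big)du\ge b\log\tfrac98 .$$

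This settles the case. From now on let $m=K-\ell-3\ge1$, so that $m\ge(K-\ell)/4$.

*Step 2 (real multiplicities).* Put $\beta=\frac14\min\{1,1/(mb)\}$. Define coefficients $a_t$ on the $\ell+2$ nodes $t\in\{0,\beta,\frac12,1^2,\dots,(\ell-1)^2\}$ by

$$\Psi(u)=\frac1{u(u+\beta)(u+\frac12)\prod_{j=1}^{\ell-1}(1+u/j^2)}=\sum_t\frac{a_t}{u+t}.$$

Since $\Psi(u)=O(u^{-\ell-2})$, we have $\sum_ta_tt^k=0$ for $0\le k\le\ell$. The residues satisfy $|a_0|,|a_\beta|\le C/\beta$, $|a_{1/2}|\le C$ and $|a_{j^2}|\le Cj^{-4}$. The last bound uses, with $d=\ell-1$,

$$\prod_{i\le d,\ i\ne j}|1-j^2/i^2|=\frac{(d-j)!\,(d+j)!}{2\,(d!)^2}\ge\frac12 .$$

Therefore $\sum|a_t|\le C/\beta$ and $\sum t|a_t|\le C$. Moreover,

$$\sum_ta_t\,t\log t=\int_0^\infty u\Psi(u)\,du\ge c\int_0^1\frac{du}{u+\beta}=c\log(1+1/\beta).$$

Let $\nu$ be the signed measure with mass $-\lambda a_t$ at $bt\in[0,\varepsilon)$, where $\lambda=c'\min\{m,1/b\}$. For a small absolute $c'$, its total variation is at most $m$, and $\int y\,d|\nu|\le1$. The step function $g_0(y)=\nu((y,\infty))$ vanishes outside $[0,\varepsilon]$ and is orthogonal to all polynomials of degree below $\ell$. It satisfies

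$$\int g_0(y)\log(1/y)\,dy=\lambda b\sum_ta_t\,t\log t\ge c\log(1+mb). \tag{7}$$

*Step 3 (rounding that preserves the moments).* Let $\rho=g_0-\lfloor g_0\rfloor$. We find a set $S\subseteq(0,\varepsilon)$ whose indicator has at most $\ell+2$ jumps and satisfies

$$\int_0^\varepsilon(\mathbf 1_S-\rho)\,y^k\,dy=0\quad(0\le k<\ell),\qquad\int_0^\varepsilon(\mathbf 1_S-\rho)\log(1/y)\,dy\ge0 .$$

If $\rho=0$ almost everywhere, take $S=\emptyset$. Otherwise minimize $\int_0^\varepsilon(\varphi_+-\rho\varphi)$ over $\varphi(y)=\log(1/y)-\pi(y)$, where $\pi$ is a polynomial of degree below $\ell$. The integrand is at least $\min\{\rho,1-\rho\}|\varphi|$. So the objective is nonnegative and coercive, and a minimizer exists.

The $\ell$-th derivative of $\varphi$ never vanishes, so $\varphi$ has at most $\ell$ zeros. The objective is therefore differentiable. With $S=\{\varphi>0\}$, stationarity is exactly the first condition. The second integral then equals $\int(\mathbf 1_S-\rho)\varphi$, which is the nonnegative minimum value.

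*Step 4 (reading off the distributions).* The function $g=\lfloor g_0\rfloor+\mathbf 1_S$ is integer valued, is orthogonal to polynomials of degree below $\ell$, and satisfies the lower bound in (7). Let $x$ list the positions of its downward jumps and $x'$ those of its upward jumps, with multiplicity. Then $g$ is the function of Lemma A.1 for $x,x'$.

Taking the floor enlarges each of the $\ell+2$ jumps of $g_0$ by at most one. So the common length of the lists is at most $\frac12(m+2(\ell+2))\le K-1$. Their common sum is at most $\frac12(1+2(\ell+2)\varepsilon)\le1$.

Append the same coordinate to both lists to bring the sum to $1$. The resulting $\theta,\theta'$ have $d_k=0$ for $k\le\ell$, and $|d_k|\le\varepsilon^{k-1}\le\varepsilon^\ell$ for $k>\ell$. Their entropies differ by at least $c\log(1+mb)$. ∎

### C.3 Assembly

*Proof of Theorem 4.* The upper bound is Theorem 3. For the lower bound, let $\ell$ attain the maximum in (1). Apply Proposition 7 with $\varepsilon=c_2\min\{1/\ell,\varepsilon_\ell\}$, where $c_2\le1/4$.

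We have $k^k/k!\le e^{k-1}$ and $e\tilde\tau\le\min\{0.36,\ 9\delta/v_0\}$. Proposition 6 therefore gives

$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le Cn\varepsilon^{2\ell}\sum_{k>\ell}(e\tilde\tau)^{k-1}\le C'(9c_2^2/v_0)^\ell .$$

This is at most $1/2$ for a choice of $c_2$ depending only on $q_0$. Pinsker's inequality gives $\mathrm{TV}\le1/2$. The two-point bound then yields

$$R^*_{n,K}\ge c\log^2(1+c_2\omega)\ge c\,c_2^2\log^2(1+\omega).\qquad∎$$

*Proof of Corollary 5.* The terms of (1) with $\ell\ge L$ are at most $K/L^3$. For $2\le\ell<L$, put $v=(L-1)/\ell\ge1$. Since $n^{-1/(2(L-1))}\le\varepsilon_{L-1}<1/2$, we have $\varepsilon_\ell\le2^{1-v}\varepsilon_{L-1}$. Hence

$$\varepsilon_\ell/\ell^2\le v^22^{1-v}(L-1)^{-3}\le CL^{-3}.$$

So $\omega\le CK/L^3$ always. If $K\ge2L$, the term $\ell=L$ gives $\omega\ge K/(2L^3)$.

Next, $L$ is the least $\ell\ge2$ with $\ell\log(\ell^2/\delta)\ge\log n$. Put $\lambda=\log(\delta^{-1}+\log n)$. From $L\le2\log n$ we get $\log(L^2/\delta)\le C\lambda$, so $L\ge c\log n/\lambda$.

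Conversely, take $\ell=\max\{2,\lceil2\log n/\lambda\rceil\}$. It suffices to show $\ell^2/\delta\ge\delta^{-1}+\log n$, since then $L\le\ell$. This is immediate if $\delta^{-1}\ge\log n$. Otherwise $\lambda\le\sqrt{2\log n}$, so $\ell^2\ge2\log n$, and it holds again.

If $\delta=n^{-o(1)}$, then $L\to\infty$. So $K\ge cL^3$ eventually implies $K\ge2L$, and the consistency criterion follows from Theorem 4. ∎

## D PROOFS FOR THE EXACT CONSTANT

Throughout this appendix $\ell=K-1$.

### D.1 Proof of Proposition 9

*Step 1 (the modulus).* We use the classical representation of an oscillating polynomial by a comb function (see Eremenko & Yuditskii, 2012). Put

$$t(u)=\frac1h\Big(\prod_i(u+x_i)+\prod_i(u+x_i')\Big),\qquad\lambda=4(h/4)^{1/\ell}.$$

Lemma A.1 gives $H(x)-H(x')=\int_0^\infty\log\frac{t+1}{t-1}\,du$. By Lemma A.2, $t$ omits $[-1,1]$ on $\mathbb C\setminus(-\infty,0]$. On that domain we can therefore write $t=\cosh w$, with $w$ analytic, $\mathrm{Re}\,w>0$, and $w$ real on $(0,\infty)$.

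The roots of $t$ are real, so its continuous argument ranges over $(0,\ell\pi)$ in the upper half-plane. The identity $\log t=w-\log2+\log(1+e^{-2w})$ shows that $|\arg t-\mathrm{Im}\,w|<\pi/2$, and that the two agree when $\mathrm{Im}\,w\in\pi\mathbb Z$. By connectedness, $0<\mathrm{Im}\,w<\ell\pi$ there.

Thus $\varphi=\cosh(w/\ell)$ maps the upper half-plane into itself. It is real and at least $1$ on $(0,\infty)$, and $\varphi(u)\sim2u/\lambda$ at infinity. Its Nevanlinna representation gives $\varphi'\ge2/\lambda$ on $(0,\infty)$. Hence

$$t(u)=T_\ell(\varphi(u))\ge T_\ell(1+2u/\lambda).$$

Equality is attained, because the roots of $T_\ell(1+2u/\lambda)\pm1$ lie in $[-\lambda,0]$. Substituting $1+2u/\lambda=\cosh s$, the largest entropy difference is

$$\frac\lambda2\int_0^\infty4\sum_{k\text{ odd}}\frac{e^{-k\ell s}}k\,\sinh s\,ds=\Omega_\ell h^{1/\ell}.$$

*Step 2 (the constant).* The two-point bound at $h=1/\ell$ gives

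$$\mathcal C_K\ge\tfrac14\,\Omega_\ell^2\,\ell^{-2/\ell}(1-1/\ell).$$

For an upper bound, project the observation onto the interval $e_\ell(\mathcal F_a)$, obtaining $\hat\mu$ with $|\hat\mu-e_\ell(x)|\le|\xi|$. Output the midpoint of the range of $H$ over the points of the fibre with $|e_\ell-\hat\mu|\le\ell$. By Step 1,

$$\mathcal C_K\le\Omega_\ell^2\Big(\tfrac14(2\ell)^{2/\ell}+\mathbb E\big[(2|\xi|)^{2/\ell}\mathbf 1\{|\xi|>\ell\}\big]\Big).$$

So $0<\mathcal C_K<\infty$, and $\mathcal C_K\sim\Omega_\ell^2/4$ as $K\to\infty$. Finally $\ell^2\Omega_\ell\to8\sum_{k\text{ odd}}k^{-3}=7\zeta(3)$. ∎

### D.2 Preparations for Theorem 8

From here on $K$ is fixed, and constants may depend on $K$ and $q_0$. Put $\varepsilon=\sigma^{1/\ell}\to0$. We have $\sigma\asymp\eta_\ell$, and $\eta_j=o(\sigma)$ for $j<\ell$. Eventually $L\ge K$. By (4) and Newton's identities, the fit $\widetilde\theta$ of Algorithm 1 then satisfies

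$$\mathcal D:=\sum_k|e_k(\widetilde\theta)-e_k(\theta)|\le C\,\Xi\,\sigma,\qquad\mathbb E\Xi^2\le1 . \tag{8}$$

For $\theta=(1-\varepsilon e_1(x),\ \varepsilon x)$, uniformly over bounded $x\in[0,\infty)^\ell$, direct expansion gives

$$e_{j+1}(\theta)=\varepsilon^j\big(e_j(x)+O(\varepsilon)\big),\qquad H(\theta)=e_2(\theta)\log(e/\varepsilon)+\varepsilon H(x)+o(\varepsilon). \tag{9}$$

Since $1-\max_c\theta_c\le2e_2(\theta)$, this covers every $\theta$ with $e_2(\theta)=O(\varepsilon)$, up to relabelling.

Following Yu & Liu (2026a), let $\widehat T$ be the average of $\prod_{e\in T}X_e$ over all $\binom nKK^{K-2}$ trees $T$ on $K$ answers. Define

$$\widehat Y=\frac1\sigma\Big(e_K(\widetilde\theta)+\frac{(-1)^{K-1}}K\big(\widehat T-P_K(\widetilde\theta)\big)\Big).$$

**Lemma D.1.** *Under any sequence $\theta_n\in\Delta_K$, the variable $\widehat Y-e_K(\theta_n)/\sigma$ converges in law to $N(0,1)$.*

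*Proof.* The expression $e_K-(-1)^{K-1}P_K/K$ is a polynomial in $P_2,\dots,P_{K-1}$. By (4), its value at $\widetilde\theta$ has error $o_P(\sigma)$. It remains to show that $(\widehat T-P_K)/(K\sigma)$ is asymptotically standard normal.

Write $X_e=\mathbb E[X_e\mid Z]+N_e/\Delta$, where $N_e=A_e-\mathbb E[A_e\mid Z]$. Split $\widehat T=\sum_{j=0}^\ell S_j$ according to the number $j$ of noise factors. The term $S_0$ is a bounded U-statistic with mean $P_K$ and variance $O(1/n)=o(\sigma^2)$.

A forest with $j\ge1$ edges lies in a fraction $O(n^{-j-1})$ of the trees, and these fractions sum to $\binom\ell j$. Distinct noise products are orthogonal given $Z$. So $\mathbb ES_j^2=O(\eta_j^2)$, which is $o(\sigma^2)$ for $1\le j<\ell$.

For $S_\ell$, pass to a subsequence with $q\to q_\infty$, and couple $A$ to $G(n,q_\infty)$ through common uniform variables. Replacing each $N_e$ by the centred edge indicator of $G(n,q_\infty)$ changes each tree product by $o(1)$ in $L^2$. These changes are orthogonal across trees, so $S_\ell$ changes by $o(\sigma)$ in $L^2$.

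Janson (1994) proves that in $G(n,q_\infty)$ the standardized centred-edge counts of finitely many nonisomorphic connected graphs, each with at least one edge, converge jointly to independent standard normal variables. Summing over the shapes of trees, $S_\ell$ is asymptotically normal, with variance asymptotic to

$$\frac{(q(1-q)/\Delta^2)^\ell}{\binom nKK^{K-2}}\sim K^2\sigma^2 .\qquad∎$$

### D.3 The lower bound of Theorem 8

Fix a fibre with $r(a)>0$, and fix $\kappa>0$.

*Step 1 (a finite subproblem).* The fibre is compact, and rules may be clipped to the range of $H$ on it. The risk functions of clipped rules are equicontinuous in $x$. By Lemma A.2 and continuity of roots, points with distinct positive coordinates are dense in the fibre, up to permutation.

We can therefore choose finitely many such points $x^1,\dots,x^m$ on which the Gaussian minimax risk is at least $r(a)-\kappa$. By convexity of the loss, this also holds for randomized rules. Put $\mu_i=e_\ell(x^i)$.

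*Step 2 (lifting to the simplex).* Consider the monic polynomials

$$\varphi_i(u)=(u+1-\varepsilon a_1)\prod_j(u+\varepsilon x^1_j)+\sigma(\mu_i-\mu_1).$$

We have $\varphi_i(\varepsilon v)/\sigma\to\prod_j(v+x^i_j)$, whose roots are simple and negative. For large $n$, $\varphi_i$ thus has $\ell$ real roots $-\varepsilon(x_j^i+o(1))$. All its roots sum to $-1$, so $\varphi_i(u)=\prod_c(u+\theta^i_c)$ for some $\theta^i\in\Delta_K$.

These distributions share $e_1,\dots,e_{K-1}$, and $e_K(\theta^i)/\sigma\to\mu_i$. By (9), $H(\theta^i)=h_n+\varepsilon H(x^i)+o(\varepsilon)$, where $h_n$ does not depend on $i$.

Apply Lemma A.2 and Proposition 6. Since $\tau\to0$, the terms with $k>K$ are negligible, and

$$\mathrm{KL}(\mathbb P_{\theta^i}\|\mathbb P_{\theta^1})\le(1+o(1))\,\frac n2\,\frac{K^K}{K!}\,\tau^{\ell}\sigma^2(\mu_i-\mu_1)^2\longrightarrow\frac{(\mu_i-\mu_1)^2}2 . \tag{10}$$

*Step 3 (the graph adds nothing to $\widehat Y$).* The limit in (10) is the divergence between $N(\mu_i,1)$ and $N(\mu_1,1)$. Partition $\mathbb R$ into finitely many intervals so that binning lowers each of these divergences by less than $\kappa^2$. Let $V$ be the bin containing $\widehat Y$. Lemma D.1, (10) and the chain rule give

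$$\limsup\ \mathbb E_{\theta^i}\,\mathrm{KL}\big(\mathbb P_{\theta^i}(\cdot\mid V)\,\big\|\,\mathbb P_{\theta^1}(\cdot\mid V)\big)\le\kappa^2 .$$

Given $Y\sim N(\mu_i,1)$, draw a graph from $\mathbb P_{\theta^1}$ conditioned on $V$ being the bin of $Y$. This procedure does not use $i$. By Pinsker's inequality and Lemma D.1, its output is within $\kappa+o(1)$ of $\mathbb P_{\theta^i}$ in total variation.

Apply any estimator $\widehat H$ to this graph and clip $(\widehat H-h_n)/\varepsilon$. The result is a randomized rule for the problem of Step 1. The loss is bounded by a constant $C_a$, so

$$\liminf\,R^*_{n,K}/\varepsilon^2\ge r(a)-\kappa-C_a\kappa .$$

Let $\kappa\to0$ and take the supremum over $a$. ∎

### D.4 The upper bound of Theorem 8

Fix $\kappa>0$.

*Step 1 (away from a point mass).* Every $\theta\in\Delta_K$ satisfies

$$\prod_c(u+\theta_c)\ge\max\{u^K,\ u^{\ell-1}(u+e_2(\theta))\}.$$

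The products for $\theta$ and $\widetilde\theta$ differ by at most $\mathcal D\max\{1,u^{K-2}\}$. Split the integral of Lemma A.1 at $u=1$. With $m=\min\{e_2(\theta),e_2(\widetilde\theta)\}/\varepsilon$, we obtain

$$\frac{|H(\widetilde\theta)-H(\theta)|}\varepsilon\le\frac{\mathcal D}\varepsilon+I(\mathcal D/\sigma,\,m),\qquad I(d,m)=\int_0^\infty\log\Big(1+\frac d{v^{\ell-1}(v+m)}\Big)dv .$$

Here $I(d,m)\le Cd^{1/\ell}$, and $I(d,m)\to0$ as $m\to\infty$, uniformly for bounded $d$. By (8) and $\ell\ge2$, we have $\mathcal D/\varepsilon\to0$ in $L^2$. The square of the left side is therefore uniformly integrable along any sequence of parameters. We can also choose $M$ so that $\mathbb E\,I(\mathcal D/\sigma,M/2)^2\le\kappa$ for all $\theta$ and all large $n$.

*Step 2 (a continuous rule for the limit problem).* The set $\mathcal X=\{x\in[0,\infty)^\ell:e_1(x)\le M\}$ is compact. For each fibre $\mathcal F_a\subseteq\mathcal X$, choose a bounded rule $\psi_a$ whose maximum risk on that fibre is below $\mathcal C_K+\kappa$. It may be taken continuous, since the relevant Gaussian densities have a common integrable bound.

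By compactness and continuity of the risk in $x$, the same bound holds on all fibres with index near $a$. Combine finitely many of these rules by a continuous partition of unity in $a$. By convexity of the loss, we obtain a bounded continuous function $\psi(a,y)$ whose risk is at most $\mathcal C_K+\kappa$ throughout $\mathcal X$.

*Step 3 (the estimator).* Put $\hat a_j=e_{j+1}(\widetilde\theta)/\varepsilon^j$ for $1\le j<\ell$, and define

$$\widehat H=\begin{cases}e_2(\widetilde\theta)\log(e/\varepsilon)+\varepsilon\,\psi(\hat a,\widehat Y),&\hat a_1\le M,\\[2pt] H(\widetilde\theta),&\hat a_1>M.\end{cases}$$

Applying (9) to $\widetilde\theta$ shows that $|\widehat H-H(\widetilde\theta)|=O(\varepsilon)$ deterministically. So $(\widehat H-H(\theta))^2/\varepsilon^2$ is also uniformly integrable.

Take any sequence $\theta_n$, and pass to a subsequence on which $e_2(\theta_n)/\varepsilon\to a_1\in[0,\infty]$. By (8), $\hat a_1-e_2(\theta_n)/\varepsilon\to0$ in probability. We bound the contribution of each branch to the risk divided by $\varepsilon^2$.

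- The second branch contributes $o(1)$ if $a_1<M$. If $a_1\ge M$, it contributes at most $\kappa+o(1)$ by Step 1.
- The first branch contributes $o(1)$ if $a_1>M$. If $a_1\le M$, pass to a further subsequence on which the rescaled rare coordinates converge to some $x\in\mathcal F_a\subseteq\mathcal X$. By (8), (9) and Lemma D.1, $(\hat a,\widehat Y)$ converges in law to $(a,e_\ell(x)+\xi)$. Also $\mathcal D\log(e/\varepsilon)/\varepsilon\to0$ in probability. The normalized error of the first formula therefore converges in law to $\psi(a,e_\ell(x)+\xi)-H(x)$. This branch contributes at most $\mathcal C_K+\kappa+o(1)$.

Hence $\limsup R^*_{n,K}/\varepsilon^2\le\mathcal C_K+2\kappa$. Letting $\kappa\to0$ and recalling that $\varepsilon^2=\sigma^{2/(K-1)}$ completes the proof. ∎
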